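# Trace norm regularization is minimax optimal for multi-task learning with scarce data, with or without a norm constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $T$ linear regression tasks in dimension $d$, with $m$ samples each and noise level $\sigma$. Their parameters have squared norm at most $C$ and span at most $r$ dimensions. We show that for $m\gtrsim r$, trace norm regularization has squared Frobenius error $O\big(\sigma^2r(d+T)/m+Crd/m+CTe^{-cm}\big)$, and that no estimator avoids any of the three terms. This proves a rate conjectured by Boursier, Konobeev and Flammarion, and improves on it. The bound also holds for the unconstrained estimator used in practice. It has no logarithmic factor and needs neither incoherence nor a bounded condition number.

## 1. Introduction

A regression task with fewer samples than features cannot in general be solved on its own. Many such tasks can be solved together if their parameters lie in a common low-dimensional subspace. The standard convex method for doing so penalizes the trace norm of the parameter matrix. This paper asks: *how accurate is this method when every task has few samples, and can any method do better?*

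Boursier, Konobeev and Flammarion (2022) gave the first estimation bound for it in this regime. For $T=\Omega(d)$, and with the columns of the estimator constrained to have squared norm at most $C$, they proved
$$
\|\hat M-M^*\|_F^2\lesssim \sigma^2 r\,\frac{d^2/m+T}{m}+C\,\frac{rd(d+T)}{m^2}\ln\frac{dT}{m}. \tag{1}
$$
The zero estimator has error at most $CT$, so (1) is informative only when $m\gg\sqrt{rd}$. They conjectured that a factor $d/m$ can be removed from the last term. They also observed that their experiments did not need the constraint, although their proof does.

**Contributions.** We determine the rate and remove the constraint.

**Theorem 1 (informal).** *If $m\gtrsim r$, the suitably tuned trace norm regularized estimator, with or without the constraint, satisfies with high probability*
$$
\|\hat M-M^*\|_F^2\lesssim \sigma^2\frac{r(d+T)}{m}+C\frac{rd}{m}+CTe^{-cm}.
$$
*For $m\le d/2$ this rate, capped at $CT$, is minimax optimal up to a constant factor and the value of $c$.*

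An oracle that knows the subspace has error of order $\sigma^2rT/m$. For $\sigma^2\asymp C$ and $T\ge d$, Theorem 1 matches the oracle from $O(r)$ samples per task, whatever the dimension.

The theorem also goes beyond the conjecture. Without noise and as $T\to\infty$, the error per task is bounded by $Crd/m^2$ times a logarithm in (1). The conjecture would give $Cr/m$, and Theorem 1 gives $Ce^{-cm}$.

The proof divides the trace norm into one *share* per task. We establish a restricted strong convexity inequality governed by these shares instead of the column norms. We then show that the optimality conditions of the unconstrained problem keep almost all shares small. Section 4 contains this argument, Section 5 the lower bound, and Section 6 a consequence for meta-learning.

## 2. Model

**Notations.** We write $M_t$ for the $t$-th column of $M$ and $M_S$ for the columns indexed by $S\subset[T]$. The trace and Frobenius norms are $\|\cdot\|_*$ and $\|\cdot\|_F$, and $\|\cdot\|$ is the Euclidean or operator norm. $P_E$ is the orthogonal projection onto $E$. A variable $\xi$ is $b$-sub-Gaussian if $\mathbb E e^{u\xi}\le e^{u^2b^2/2}$ for all real $u$.

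**Model.** For each $t\in[T]$ we observe $X_t\in\mathbb R^{m\times d}$, with rows $x_i^t$, and
$$
y_t=X_tM_t^*+\varepsilon_t\in\mathbb R^m .
$$
The matrix $M^*\in\mathbb R^{d\times T}$ has rank at most $r$, where $1\le r\le\min(d,T)$.

**Assumption 1 (Random design).** The vectors $x_i^t$ and the noise variables $\varepsilon_i^t$ are mutually independent. Each $\varepsilon_i^t$ is $\sigma$-sub-Gaussian. For every unit vector $v$, $\langle x_i^t,v\rangle$ is $L$-sub-Gaussian with variance at least $1$.

**Assumption 2 (Bounded tasks).** $\max_t\|M_t^*\|^2\le C$.

The setting of Boursier et al. is the case $L=1$. For $L>1$, the feature covariances may differ between tasks. Throughout, $K$ and $c$ are positive constants that depend only on $L$ and may change from line to line.

We call the features *regular* if they are all spherically symmetric, or all have independent coordinates of unit variance. Regularity is assumed only where stated.

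## 3. Related work

Table 1 collects the bounds closest to ours. Rohde and Tsybakov (2011) analyze trace norm regularization under a restricted isometry condition, which requires $m\ge d$. The first-order method of Ding, Du and Fang (2026) relies on a condition of the same kind.

For $m<d$, Lee, Srinivasa, Junge and Romberg (2021) obtain a slow rate with a different convex program. Even and Massoulié (2025) treat general convex losses. Their rank constrained estimator has error $\tilde O(r(d+T)/m)$, with a prefactor that does not vanish with the noise, and no efficient algorithm is known for it. They also study a trace norm constrained relaxation.

The abstract of Liu (2023) announces the rate $\sigma\sqrt{(r+rd/T)/m}$ for trace norm regularization, with no term depending on the signal. We have not checked the hypotheses of that result. Letting $\sigma\to0$ in Theorem 6 shows that no bound of this form holds for the Frobenius error in the model of Section 2 when $m\le d/2$.

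Factorization methods (Tripuraneni et al., 2021; Thekumparampil et al., 2021; Singh and Vaswani, 2024) have guarantees that depend on the conditioning and incoherence of $M^*$. On this smaller class they recover $M^*$ exactly without noise, which is impossible on ours. Niu et al. (2024) and Cai, Chakraborty and Kpotufe (2026) give sharp rates for a different target, the shared subspace.

| Estimator | Bound on $\Vert\hat M-M^*\Vert_F^2$ | Samples per task | Extra assumption |
|---|---|---|---|
| Trace norm (Rohde and Tsybakov) | $\sigma^2\frac{r(d+T)}m$ | $\Omega(d)$ | restricted isometry |
| Factorization (Tripuraneni et al.) | $\sigma^2\frac{r(d+T)}m$ | $\Omega(r^4\log T)$ | well-conditioned $M^*$ |
| Mixed norm (Lee et al.) | $(C+\sigma\sqrt C)\sqrt{\frac{rT(d+T)}m}$ | any | Gaussian data |
| Constrained trace norm (Boursier et al.) | $\sigma^2r\frac{d^2/m+T}m+C\frac{rd(d+T)}{m^2}$ | any | $T=\Omega(d)$ |
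| **Trace norm, Theorem 2** | $(\sigma^2+C)\frac{r(d+T)}m$ | any | none |
| **Trace norm, Theorem 2** | $\sigma^2\frac{r(d+T)}m+C\frac{rd}m+CTe^{-cm}$ | $\Omega(r)$ | none |

*Table 1: Error bounds. Logarithmic factors are omitted from the earlier bounds.*

We use several known tools: decomposability of the trace norm (Negahban et al., 2012), the small-ball method (Mendelson, 2015), and nets of low-rank matrices (Candès and Plan, 2011). The shares are suggested by the view of trace norm regularization as ridge regression in a learned metric (Argyriou et al., 2008). Our use of regular features resembles the quotient property in compressed sensing (Wojtaszczyk, 2010).

## 4. Bound on the estimation error

For $\mu>0$, let $\hat M$ be any minimizer of
$$
\frac1{2m}\sum_{t=1}^T\|y_t-X_tM_t\|^2+\mu\|M\|_* . \tag{2}
$$
The *unconstrained* estimator minimizes over $\mathbb R^{d\times T}$. The *constrained* estimator minimizes over $\{M:\max_t\|M_t\|^2\le C\}$. The latter is the estimator of Boursier et al., with $\lambda=2\mu/T$.

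**Theorem 2.** *There is a constant $K_0$, depending only on $L$, with the following property. Let $\mu\ge K_0\sigma\sqrt{(d+T)/m}$. Set $D=d/m$ in each of these cases:*

- *(a) $\hat M$ is constrained;*
- *(b) $\hat M$ is unconstrained and $\mu\ge\sqrt{Cd/m}$;*
- *(c) $\hat M$ is unconstrained and the features are regular.*

*Otherwise set $D=d^2/m^2$. Then, with probability at least $1-KT^{-10}e^{-cm}-2e^{-(d+T)}$,*
$$
\|\hat M-M^*\|_F^2\le Kr\mu^2+KC\cdot
\begin{cases}
rD+rT/m & \text{if } m<K_0r,\\
rD+Te^{-cm} & \text{if } K_0r\le m<K_0d,\\
Te^{-cm} & \text{if } m\ge K_0d .
\end{cases}
$$
*In case (a), the failure probability is also at most $Ke^{-cd}$.*

The upper bound in Theorem 1 follows, for both estimators and all features satisfying Assumption 1, by taking
$$
\mu_\star=K_0\sigma\sqrt{(d+T)/m}+\sqrt{Cd/m}.
$$
In cases (a) and (c), the second summand can be dropped when $\sigma>0$. For standard Gaussian features, for instance, the unconstrained estimator attains the rate without knowing $r$ or $C$.

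For a matrix $M\in\mathbb R^{d\times T}$, define
$$
Q(M)=\frac1m\sum_t\|X_tM_t\|^2,\qquad q_t(M)=\big[(M^\top M)^{1/2}\big]_{tt}.
$$
We call $q_t(M)\ge0$ the *share* of task $t$. For every orthogonal projection $P$,
$$
\sum_tq_t(M)=\|M\|_*,\qquad q_t(PM)\le q_t(M),\qquad \|M_t\|^2\le\|M\|\,q_t(M). \tag{3}
$$
The second relation follows from operator monotonicity of the square root. The third follows from $M^\top M\preceq\|M\|(M^\top M)^{1/2}$.

### 4.1 Restricted strong convexity

**Lemma 3 (Restricted strong convexity).** *There are $\eta,\gamma\in(0,1/26]$, depending only on $L$, such that the following holds. Let $m\ge1/\gamma$ and $k\ge Te^{-\gamma m}$, and put $\delta_k=e^{-11\gamma m(\lfloor k\rfloor+1)}$. Fix a subspace $U\subset\mathbb R^d$ with $\dim U\le\eta m$.*

*With probability at least $1-4\delta_k$, every $A\in\mathbb R^{d\times T}$ admits a set $B$ of at most $2\lfloor k\rfloor$ tasks such that, with $W=P_{U^\perp}A$ and for all $\bar q>0$,*
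$$
\sum_{t\notin B:\ q_t(W)\le\bar q}\|A_t\|^2\le KQ(A)+K\frac{\|W\|_*}{m}\big(\|W\|_*+d\bar q\big).
$$
*Moreover, $\delta_k\le T^{-10}e^{-\gamma m}$.*

The proof is in Appendix A.1. Boursier et al. truncate the spectrum of the error at a single level and bound the remainder through the operator norm of the design. This step costs the factor $d/m$. We give each task its own truncation level and integrate over the levels.

### 4.2 Effective noise level

**Lemma 4 (Effective noise level).** *With probability at least $1-2e^{-(d+T)}$, for all $A\in\mathbb R^{d\times T}$,*
$$
\frac1m\sum_t\langle\varepsilon_t,X_tA_t\rangle\le K\sigma\sqrt{\frac{d+T}m}\,\Big(\|A\|_*+\sqrt{Q(A)}\Big).
$$

The proof is in Appendix A.2. Unusually large noise vectors are charged to $\sqrt{Q(A)}$, which the quadratic loss absorbs. This removes the $d^2/m$ in the first term of (1), as well as the condition $T=\Omega(d)$.

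### 4.3 Shares of the unconstrained estimator

The next lemma replaces the constraint. It is proved in Appendix A.3.

**Lemma 5.** *There is a constant $K_1\ge1$, depending only on $L$, such that the following holds with*
$$
\bar q=K_1\frac md\big(\mu+\sqrt{CD}\big). \tag{4}
$$
*Let $\hat M$ be unconstrained, $m\ge1/\gamma$, $\mu\ge\sigma\sqrt{(d+T)/m}$ and $k=Te^{-\gamma m}$. With probability at least $1-2\delta_k$:*

1. *at most $\lfloor k\rfloor$ tasks satisfy $q_t(\hat M)>\bar q$;*
2. *every set $S$ of at most $3\lfloor k\rfloor$ tasks satisfies*
$$
\|\hat M_S\|_F^2\le Ke^{-\gamma m/2}\big(\sqrt{rCT}+\mu\big)\|\hat M\| .
$$

### 4.4 Proof of Theorem 2

Write $\Delta=\hat M-M^*$ and $F=\|\Delta\|_F$. We work on the events of the lemmas invoked. The constant $K_0\ge\max(1/\eta,1/\gamma)$ is taken large enough that the prefactor in Lemma 4 is at most $\mu/2$. It is fixed at the end of Step 3, and the constants $K$ before that point do not depend on it.

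**Step 1: the basic inequality.** Compare the values of (2) at $\hat M$ and $M^*$. Lemma 4 and the bound $\frac\mu2\sqrt{Q(\Delta)}\le\frac14Q(\Delta)+\frac14\mu^2$ give
$$
\tfrac14Q(\Delta)+\tfrac\mu2\|\Delta\|_*\le\tfrac14\mu^2+\mu\big(\|M^*\|_*-\|\hat M\|_*+\|\Delta\|_*\big). \tag{5}
$$
Let $\Delta''$ be $\Delta$ projected, on the left and on the right, onto the orthogonal complements of the column and row spaces of $M^*$. Then $\Delta'=\Delta-\Delta''$ has rank at most $2r$ and $\|\Delta'\|_F\le F$. Since $\|M^*+\Delta''\|_*=\|M^*\|_*+\|\Delta''\|_*$, the bracket in (5) is at most $2\|\Delta'\|_*\le3\sqrt rF$.

We may assume $F>\mu$, since the theorem holds otherwise. Then
$$
Q(\Delta)\le13\mu\sqrt rF,\qquad\|\Delta\|_*\le7\sqrt rF. \tag{6}
$$

**Step 2: tasks with small shares, for $m\ge K_0r$.** If $m<K_0d$, let $U$ be the column space of $M^*$ and set $\chi=1$. Otherwise let $U=\mathbb R^d$ and $\chi=0$. In both cases $\dim U\le\eta m$, and
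$$
W:=P_{U^\perp}\Delta=P_{U^\perp}\hat M,\qquad\|W\|_*\le7\chi\sqrt rF.
$$
Take $k=Te^{-\gamma m}+\chi rd/m$ for the constrained estimator and $k=Te^{-\gamma m}$ for the unconstrained one. Apply Lemma 3 to $A=\Delta$, with $\bar q$ from (4). Let $J=\{t:q_t(W)>\bar q\}$ and $S=B\cup J$. By (6),
$$
F^2\le K\sqrt r\big(\mu+\chi\sqrt{CD}\big)F+K\frac rmF^2+\|\Delta_S\|_F^2. \tag{7}
$$

**Step 3: the remaining tasks.** Suppose first that $\hat M$ is constrained. Then $\|\Delta_t\|^2\le4C$ for all $t$. Also $|J|\le\|W\|_*/\bar q$ by (3), and $\bar q\ge\sqrt{Cm/d}$. Hence
$$
\|\Delta_S\|_F^2\le8Ck+28\chi\sqrt{rCD}\,F.
$$

Suppose next that $\hat M$ is unconstrained. By (3), $q_t(W)\le q_t(\hat M)$. The first part of Lemma 5 therefore gives $|S|\le3\lfloor k\rfloor$. Its second part, together with $\|\hat M\|\le\sqrt{CT}+F$, $r\le m$ and $\mu\le F$, gives
$$
\|\Delta_S\|_F^2\le6Ck+2\|\hat M_S\|_F^2\le Ke^{-\gamma m/4}\big(CT+F^2\big).
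$$

Insert either estimate in (7). For $K_0$ large enough, the total coefficient of $F^2$ on the right is at most $1/2$. Solving the quadratic inequality yields
$$
F^2\le K\big(r\mu^2+\chi CrD+CTe^{-\gamma m/4}\big).
$$
The failure probability is at most $6\delta_k+2e^{-(d+T)}$. In case (a) we also have $\delta_k\le e^{-\gamma d}$, because $mk\ge d$ if $\chi=1$ and $m\ge d$ if $\chi=0$.

**Step 4: the range $m<K_0r$.** Let $R=r\mu^2+CrD+CrT/m$, so that $CT\le K_0R$. The constrained estimator always satisfies $F^2\le4CT\le KR$.

For the unconstrained estimator, bound the bracket in (5) by $2\|M^*\|_*\le2\sqrt{rCT}$. This gives
$$
Q(\Delta)\le KR,\qquad \|\Delta\|_*^2+\|\hat M\|_*^2\le KmR\le KrR .
$$
If $m<1/\gamma$, then $F^2\le\|\Delta\|_*^2\le KR$ and we are done.

Otherwise, inequality (8) in the appendix gives $Q(M^*)\le8L^2CT$, except with probability $e^{-mT}\le KT^{-10}e^{-cm}$. Hence $Q(\hat M)\le KR$. Apply Lemma 3 to $A=\hat M$, with $U=\{0\}$, $k=Te^{-\gamma m}$ and $\bar q$ from (4). Lemma 5 covers the tasks left out, and we get
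$$
\|\hat M\|_F^2\le KR+K\sqrt{rR}\big(\mu+\sqrt{CD}\big)+K\sqrt R\,\|\hat M\|_F .
$$
The middle term is at most $KR$. Thus $\|\hat M\|_F^2\le KR$, and $F^2\le2\|\hat M\|_F^2+2CT\le KR$. ∎

## 5. Lower bound

Let $\mathcal R$ be the minimax value of $\mathbb E\|\tilde M-M^*\|_F^2$, over all estimators $\tilde M$ and all $M^*$ of rank at most $r$ satisfying Assumption 2.

**Theorem 6.** *Let the features be uniform on $\{-1,1\}^d$ and the noise be $\mathcal N(0,\sigma^2)$. If $m\le d/2$, then for a universal $c>0$,*
$$
\mathcal R\ge c\min\Big\{CT,\ \sigma^2\frac{r(d+T)}m+C\frac{rd}m+CT2^{-m}\Big\}.
$$
*If $m\le r/2$, then $\mathcal R\ge CT/2$. With the term $CT2^{-m}$ omitted, both statements hold for every isotropic feature distribution.*

The proof is in Appendix A.4. The noise term is classical (see Rohde and Tsybakov, 2011).

These features satisfy Assumption 1 with $L=1$. The loss of the constrained estimator never exceeds $4CT$, so the failure event in Theorem 2 adds at most $KC$ to its risk. For $K_0r\le m\le d/2$, its risk with $\mu=\mu_\star$ therefore matches Theorem 6, up to a constant factor and the constant in the exponent.

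The exponential term is dominated by the others once $m\ge K\ln\min(T,\,2+C/\sigma^2)$. The match is then up to a constant factor alone. For $m\le r/2$, no estimator improves on the zero estimator by more than a factor $2$.

## 6. Meta-learning: transfer on a new task

A new task is learned by regression on the span $\tilde U$ of the top $r$ left singular vectors of $\hat M$. Suppose that $M^*$ has rank $r$, column space $U$ and smallest nonzero singular value $s_r$. Put $\nu=rs_r^2/T$, and let $\theta$ be the largest principal angle between $U$ and $\tilde U$. A new parameter $v\in U$ is then within distance $\|v\|\sin\theta$ of $\tilde U$.

**Corollary 7.** *Let $m\ge K_0r$ and $\mu=\mu_\star$. For either estimator, on the event of Theorem 2,*
$$
\sin^2\theta\le\frac{Kr}{\nu}\Big(\frac{\sigma^2r}m\Big(1+\frac dT\Big)+\frac{Crd}{mT}+Ce^{-cm}\Big).
$$

*Proof.* We follow the reduction of Tripuraneni et al. and Boursier et al. By the Eckart–Young theorem, $\|P_{\tilde U^\perp}\hat M\|_F\le\|\Delta\|_F$. Hence $s_r\sin\theta\le\|P_{\tilde U^\perp}M^*\|_F\le2\|\Delta\|_F$, and Theorem 2 applies. ∎

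For $T\ge d$ this bound is free of the dimension. The one derived from (1) keeps a term $Cr^2d/(\nu m^2)$ for every $T$.

## 7. Conclusion

Trace norm regularization attains the minimax rate for data-scarce multi-task regression once each task has a constant multiple of $r$ samples. It does so without a constraint on the task parameters.

One case is not settled. For the unconstrained estimator with non-regular features and $\mu<\sqrt{Cd/m}$, we obtain $Crd^2/m^2$ in place of $Crd/m$. We do not know whether this loss is real.

## Appendix A. Proofs

We use two standard facts. First, a $b$-sub-Gaussian variable satisfies $\mathbb E\xi^4\le16b^4$ and $\mathbb Ee^{\xi^2/(4b^2)}\le\sqrt2$. For $n$ independent such variables, Markov's inequality gives
$$
\mathbb P\Big(\sum_i\xi_i^2>8b^2n\Big)\le e^{-n}. \tag{8}
$$
Second, let $G\in\mathbb R^{d\times s}$ be such that $u^\top Gv$ is $b$-sub-Gaussian for all unit vectors $u,v$. A union bound over $1/4$-nets of the two spheres gives
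$$
\mathbb P\big(\|G\|>Kb\sqrt{d+s+x}\big)\le e^{-x}\quad(x\ge0),\qquad\mathbb E\|G\|\le Kb\sqrt{d+s}. \tag{9}
$$

### A.1 Proof of Lemma 3

Let $s_0=\lfloor k\rfloor+1>Te^{-\gamma m}$. Since $\gamma m\ge1$, we have $\gamma ms_0\ge\gamma m+\ln s_0>\ln T$. Hence $\delta_k\le T^{-10}e^{-\gamma m}$.

For $s\ge s_0$ we also have $\binom Ts\le(eT/s)^s\le e^{2\gamma ms}$. Therefore
$$
\binom T{s_0}e^{-13\gamma ms_0}\le\delta_k,\qquad\sum_{s\ge s_0}\binom Ts e^{-13\gamma ms}\le2\delta_k. \tag{10}
$$

Let $\phi(a)=\min(|a|,1)$. By the Paley–Zygmund inequality, there is $p=p(L)\in(0,1/4]$ such that $\mathbb E\phi(\langle x_i^t,v\rangle)\ge4p$ for every unit vector $v$. We set $\gamma=2p^2/13$.

Say that task $t$ is *degenerate* on a subspace if that subspace contains a unit vector $v$ with $\|X_tv\|<p\sqrt m$.

**Lemma 8.** *If $\eta$ is small enough, the following holds with probability at least $1-2\delta_k$. For every subspace $E$ with $\dim E\le\eta m$, the number $N$ of tasks degenerate on $U+E$ satisfies*
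$$
N<s_0\qquad\text{or}\qquad N<\frac{d\dim E}{\eta m}\le d .
$$

*Proof.* Fix a set $S$ of $s\ge s_0$ tasks and put $n=\lfloor\eta m\min(1,s/d)\rfloor$. Define
$$
f=\sup\frac1{ms}\sum_{t\in S}\sum_{i=1}^m\Big(\mathbb E\phi(\langle x_i^t,v_t\rangle)-\phi(\langle x_i^t,v_t\rangle)\Big).
$$
The supremum runs over subspaces $E$ of dimension at most $n$ and unit vectors $v_t\in U+E$. If there are no such vectors, no task is degenerate on these subspaces and we skip this $S$. Replacing $E$ by $P_{U^\perp}E$, we may assume $E\perp U$.

Let $G$ have columns $g_t=m^{-1/2}\sum_i\zeta_i^tx_i^t$ for $t\in S$, where the $\zeta_i^t$ are independent signs. Then
$$
\sum_{t\in S}\langle g_t,v_t\rangle\le\sum_{t\in S}\|P_Ug_t\|+\sqrt s\,\|P_EG\|_F\le\sum_{t\in S}\|P_Ug_t\|+\sqrt{sn}\,\|G\| .
$$
Symmetrization, the contraction principle and (9) give
$$
\mathbb Ef\le\frac2{s\sqrt m}\,\mathbb E\sup\sum_{t\in S}\langle g_t,v_t\rangle\le K\sqrt{\frac{\dim U}m}+K\sqrt{\frac{n(d+s)}{ms}}\le K\sqrt\eta .
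$$
Choose $\eta$ so that this is at most $p$. Changing one sample changes $f$ by at most $1/(ms)$. McDiarmid's inequality thus gives $\mathbb P(f>2p)\le e^{-2p^2ms}=e^{-13\gamma ms}$. By (10), with probability at least $1-2\delta_k$ we have $f\le2p$ for all $S$.

On this event, the average of the $\phi(\langle x_i^t,v_t\rangle)$ is at least $2p$ for every admissible choice of $E$ and $(v_t)$. A vector $v_t$ that witnesses degeneracy has
$$
\frac1m\sum_i\phi(\langle x_i^t,v_t\rangle)\le\frac{\|X_tv_t\|}{\sqrt m}<p .
$$
So if $N\ge s_0$ tasks are degenerate on $U+E$, then $\dim E>\eta m\min(1,N/d)$. Since $\dim E\le\eta m$, the claim follows. ∎

**Lemma 9.** *With probability at least $1-2\delta_k$, for every set $S$ with $|S|\ge s_0$ and every subspace $E$,*
$$
\sum_{t\in S}\|X_tP_E\|^2\le K\big((d+|S|)\dim E+m|S|\big).
$$

*Proof.* Fix $S$ of size $s\ge s_0$ and a dimension $n\ge1$. Let $\mathcal N$ be a $1/2$-net of the unit sphere of $\mathbb R^m$ with $|\mathcal N|\le5^m$. Then $\|X_tP_E\|\le2\max_{z\in\mathcal N}\|P_EX_t^\top z\|$.

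Fix $(z_t)\in\mathcal N^S$ and let $G$ have columns $X_t^\top z_t$. For every $E$ of dimension $n$,
$$
\|P_EG\|_F\le g:=\sup\{\langle G,Y\rangle:\operatorname{rank}Y\le n,\ \|Y\|_F=1\}.
$$
The set of such $Y$ contains a $1/4$-net of size at most $36^{n(d+s+1)}$ (Candès and Plan, 2011, Lemma 3.1). A matrix of rank at most $2n$ is a sum of two Frobenius-orthogonal matrices of rank at most $n$. Hence $g$ is at most the maximum over the net plus $\sqrt2g/4$, and so at most twice that maximum.

Each $\langle G,Y\rangle$ is $L$-sub-Gaussian. A union bound over both nets shows that $g^2\le K(n(d+s)+ms)$ for all $(z_t)$, except with probability $e^{-n-ms}$. Sum over $n\ge1$, and then over $S$ using (10). ∎

We now prove Lemma 3 on the intersection of these two events. The rest of the argument is deterministic. If $T\le2(s_0-1)$ we take $B=[T]$, so assume $T>2(s_0-1)$.

**A truncation level for each task.** Let $H=(WW^\top)^{1/2}$ and $h=\operatorname{tr}H=\|W\|_*$. For $\omega\ge0$, let $E_\omega$ be the span of the eigenvectors of $H$ with eigenvalue greater than $\omega$, and let $n(\omega)=\dim E_\omega$. Then
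$$
\int_0^\infty n(\omega)\,d\omega=h,\qquad n(\omega)\le\eta m\ \text{ for }\ \omega\ge\omega_0:=\frac h{\eta m}.
$$
Define
$$
\omega_t=\min\{\omega\ge\omega_0:\ t\text{ is not degenerate on }U+E_\omega\}\in[\omega_0,\infty].
$$
The minimum is attained when the set is nonempty, because $\omega\mapsto E_\omega$ is a decreasing, right-continuous step function. For $\omega\ge\omega_0$, the tasks degenerate on $U+E_\omega$ are exactly those in $N_\omega=\{t:\omega_t>\omega\}$.

Let $B_1$ consist of $s_0-1$ tasks with the largest $\omega_t$. By Lemma 8 with $E=\{0\}$, $\omega_t$ is finite for $t\notin B_1$. For these tasks put
$$
\psi_t(\omega)=1+\frac1m\|X_tP_{E_\omega}\|^2,\qquad\theta_t=\int_0^{\omega_t}\psi_t(\omega)\,d\omega .
$$

**An inequality for one task.** Let $t\notin B_1$. The singular value decomposition of $W$ shows that $W_t=H^{1/2}z_t$ for some $z_t$ with $\|z_t\|^2=q_t(W)$. Put
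$$
H^{(t)}=(I-P_{E_{\omega_t}})H,\qquad w=(I-P_{E_{\omega_t}})W_t=(H^{(t)})^{1/2}z_t .
$$
In an eigenbasis of $H$ one sees that $H^{(t)}\preceq\int_0^{\omega_t}P_{E_\omega}\,d\omega$. Therefore
$$
\|w\|^2+\frac1m\|X_tw\|^2\le\Big(\|H^{(t)}\|+\frac1m\|X_tH^{(t)}X_t^\top\|\Big)q_t(W)\le\theta_t\,q_t(W).
$$
The vector $A_t-w$ lies in $U+E_{\omega_t}$, on which $t$ is not degenerate. So $\|A_t\|\le\|w\|+\|X_t(A_t-w)\|/(p\sqrt m)$, and
$$
\|A_t\|^2\le\frac Km\|X_tA_t\|^2+K\theta_t\,q_t(W). \tag{11}
$$

**Summing the $\theta_t$.** Let $S$ be disjoint from $B_1$, with $|S|\ge s_0$. For $\omega<\omega_0$, Lemma 9 gives
$$
\sum_{t\in S}\psi_t(\omega)\le K|S|+Kn(\omega)\frac{d+|S|}m .
$$
For $\omega\ge\omega_0$, suppose that $S\cap N_\omega$ is nonempty. Then $N_\omega$ contains $B_1$ and at least one more task, so $|N_\omega|\ge s_0$. Lemma 8 gives $|N_\omega|\le dn(\omega)/(\eta m)\le d$. Lemma 9, applied to $N_\omega$, then gives
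$$
\sum_{t\in S\cap N_\omega}\psi_t(\omega)\le Kn(\omega)\frac dm .
$$
Integrating these two bounds over $\omega$,
$$
\sum_{t\in S}\theta_t\le K\frac hm\big(d+|S|\big). \tag{12}
$$

Let $B_2$ consist of $s_0-1$ tasks outside $B_1$ with the largest $\theta_t$, and set $B=B_1\cup B_2$. For $t\notin B$, applying (12) to $B_2\cup\{t\}$ gives $\theta_t\le K\frac hm(d/s_0+1)$. Hence (12) holds for every $S$ disjoint from $B$, including those with $|S|<s_0$.

Finally, let $I=\{t\notin B:q_t(W)\le\bar q\}$. By (12) and (3),
$$
\sum_{t\in I}\theta_t\,q_t(W)=\int_0^{\bar q}\sum_{t\in I:\ q_t(W)>x}\theta_t\;dx\le K\frac hm\big(d\bar q+h\big).
$$
Summing (11) over $I$ completes the proof. ∎

### A.2 Proof of Lemma 4

We may assume $\sigma>0$. Write $\varepsilon_t=\varepsilon_t'+\varepsilon_t''$, where $\varepsilon_t'$ is the projection of $\varepsilon_t$ onto the centered ball of radius $2\sigma\sqrt m$.

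Let $G$ have columns $X_t^\top\varepsilon_t'/m$. Conditionally on the noise, $u^\top Gv$ is $(2L\sigma/\sqrt m)$-sub-Gaussian for unit vectors $u,v$. By (9), except with probability $e^{-(d+T)}$, all $A$ satisfy
$$
\frac1m\sum_t\langle\varepsilon_t',X_tA_t\rangle\le\|G\|\,\|A\|_*\le K\sigma\sqrt{\frac{d+T}m}\,\|A\|_* .
$$

Next, $\|\varepsilon_t''\|^2\le(\|\varepsilon_t\|^2-4\sigma^2m)_+$. Hence
$$
\mathbb E\exp\big(\|\varepsilon_t''\|^2/(4\sigma^2)\big)\le1+2^{m/2}e^{-m}\le2 .
$$
By independence and Markov's inequality, $\sum_t\|\varepsilon_t''\|^2\le8\sigma^2(d+T)$, except with probability $2^Te^{-2(d+T)}\le e^{-(d+T)}$. The Cauchy–Schwarz inequality then gives
$$
\frac1m\sum_t\langle\varepsilon_t'',X_tA_t\rangle\le\sigma\sqrt{\frac{8(d+T)}m}\sqrt{Q(A)} .
$$
Adding the two estimates proves the lemma. ∎

### A.3 Proof of Lemma 5

**Optimality conditions.** Since $\hat M$ minimizes (2) without constraint, the matrix $Z$ with columns
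$$
Z_t=\frac1{\mu m}X_t^\top(y_t-X_t\hat M_t)
$$
is a subgradient of the trace norm at $\hat M$. Let $\hat M=\hat U\hat\Sigma\hat V^\top$ be a compact singular value decomposition. Every subgradient satisfies $\|Z\|\le1$ and $Z^\top\hat U=\hat V$. Thus $Z^\top\hat M=(\hat M^\top\hat M)^{1/2}$, and in particular $q_t(\hat M)=\langle Z_t,\hat M_t\rangle$.

Apply $\langle a-b,b\rangle\le\|a\|^2/4$ with $(a,b)=(y_t,X_t\hat M_t)$ and with $(a,b)=(\varepsilon_t,X_t(\hat M_t-M_t^*))$. This gives
$$
q_t(\hat M)\le\frac{\|y_t\|^2}{4\mu m},\qquad q_t(\hat M)\le\langle Z_t,M_t^*\rangle+\frac{\|\varepsilon_t\|^2}{4\mu m}. \tag{13}
$$
Let $\Pi_t$ be the projection onto the row space of $X_t$. The vector $Z_t$ lies in this space and has norm at most $1$, so $\langle Z_t,M_t^*\rangle\le\|\Pi_tM_t^*\|$.

**Part 1.** Call a task *typical* if $\|\varepsilon_t\|^2\le8\sigma^2m$ and $\|X_tM_t^*\|^2\le8L^2Cm$. In case (c), also require $\|\Pi_tM_t^*\|^2\le K_2Cm/d$, for a large constant $K_2$.

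By (8), each of the first two conditions fails with probability at most $e^{-m}$. The third is automatic if $m\ge d/K_2$. Otherwise it adds at most $2e^{-m}$ to the failure probability, for the following reasons.

- With independent coordinates, $X_t^\top$ has independent isotropic sub-Gaussian rows. Except with probability $2e^{-m}$, its smallest singular value is at least $\sqrt d-K\sqrt m\ge\sqrt d/2$ (Vershynin, 2018, Theorem 4.6.1). Then $\|\Pi_tM_t^*\|\le2\|X_tM_t^*\|/\sqrt d$.
- With spherical symmetry, the row space of $X_t$ is rotation invariant in law, so it can be enlarged to a uniformly random $m$-dimensional subspace. The projection of a fixed unit vector onto such a subspace has norm at most $K\sqrt{m/d}$, except with probability $2e^{-m}$ (Vershynin, 2018, Lemma 5.3.2).

Tasks are thus atypical independently, each with probability at most $4e^{-m}\le e^{-13\gamma m}$. By (10), at most $\lfloor k\rfloor$ tasks are atypical, except with probability $\delta_k$.

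Let $t$ be typical, and note that $\sigma^2/\mu\le\mu m/d$. We bound its share using (13).

- In case (b) we also have $C/\mu\le\mu m/d$. The first inequality gives $q_t(\hat M)\le K\mu m/d$.
- In case (c), the second inequality gives $q_t(\hat M)\le K\sqrt{Cm/d}+2\mu m/d$.
- In the remaining case, it gives $q_t(\hat M)\le\sqrt C+2\mu m/d$.

Each bound is at most $\bar q$ when $K_1$ is large enough.

**Part 2.** Since $k<T$, we have $s_0\le T$. By (8) and (10), except with probability $\delta_k$, every set of $s_0$ tasks has total squared noise at most $8\sigma^2ms_0$.

Let $S$ be nonempty with $|S|\le3\lfloor k\rfloor$. Then $k\ge1$, so $s_0\le2k$. The set $S$ is covered by three sets of size $s_0$, and hence $\sum_{t\in S}\|\varepsilon_t\|^2\le48\sigma^2mk$.

We also have $\langle Z_S,M_S^*\rangle\le\|M_S^*\|_*\le\sqrt{3rCk}$. Summing the second inequality of (13) and using $\sigma^2T\le m\mu^2$,
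$$
\sum_{t\in S}q_t(\hat M)\le\sqrt{3rCT}\,e^{-\gamma m/2}+12\mu me^{-\gamma m}\le Ke^{-\gamma m/2}\big(\sqrt{rCT}+\mu\big).
$$
The last relation in (3) concludes the proof. ∎

### A.4 Proof of Theorem 6

We bound $\mathcal R$ from below by Bayes risks. Each prior below is supported on matrices of rank at most $r$ that satisfy Assumption 2.

**Unobserved directions.** Fix a subspace $V$, and form disjoint groups of at most $\dim V/(2m)$ tasks each. The tasks in a group share one parameter $v$, uniform on the sphere of radius $\sqrt C$ in $V$. Different groups are independent, and all other parameters are zero.

Condition on the features. Let $V_0\subset V$ be the subspace orthogonal to all features of a given group, so that $\dim V_0\ge\dim V/2$. Changing the sign of $P_{V_0}v$ preserves both the prior and the data. The posterior mean of $P_{V_0}v$ is therefore zero, and each task of the group has risk at least $\mathbb E\|P_{V_0}v\|^2\ge C/2$.

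Take $V=\mathbb R^d$ and $r$ groups of at most $\lfloor d/(2m)\rfloor\ge d/(4m)$ tasks. This gives
$$
\mathcal R\ge\frac C2\min\Big(T,\frac{rd}{4m}\Big).
$$
If $m\le r/2$, take instead $\dim V=r$ and $T$ groups of one task. This gives $\mathcal R\ge CT/2$.

**Unobserved tasks.** Let $M_t^*=\pm\sqrt{C/2}\,(e_1+e_2)$, with independent uniform signs. With probability $2^{-m}$, all features of task $t$ are orthogonal to $e_1+e_2$. Its sign is then independent of the data. Hence $\mathcal R\ge CT2^{-m}$. This is the only step that uses the specific feature distribution.

**Noise.** Assume $\sigma>0$. Choose disjoint blocks of entries, each made of $g$ entries in one row. Give each block the common value $\pm\delta$, with independent uniform signs, and set the other entries to zero.

By isotropy, flipping one sign changes the law of the data by a Kullback–Leibler divergence of $2mg\delta^2/\sigma^2$. If $\delta^2\le\sigma^2/(4mg)$, Pinsker's inequality bounds the total variation distance by $1/2$. Each entry of each block then has Bayes risk at least $\delta^2/2$. We use two choices of blocks.

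- Take $g=1$, all entries of the first $r$ rows, and $\delta^2=\min(C/r,\ \sigma^2/(4m))$. Then $\mathcal R\ge\frac12\min\big(CT,\ \sigma^2rT/(4m)\big)$.
- Form $r$ groups of $g=\lfloor T/r\rfloor$ tasks, with one block for each row and each group. Take $\delta^2=\min(C/d,\ \sigma^2/(4mg))$. Since $rg\ge T/2$, we get $\mathcal R\ge\frac12\min\big(CT/2,\ \sigma^2rd/(4m)\big)$.

Averaging the four bounds that hold for $m\le d/2$, and using the subadditivity of $x\mapsto\min(CT,x)$, proves the theorem. ∎
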